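\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[french,english]{babel}
\usepackage{amsmath,amssymb,amsthm,geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{hypothesis}{Hypothesis}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1.}\ }

\title{Robust Propagation of Chaos for Nondegenerate Scalar
McKean--Vlasov Systems: A Phase Transition of the Time-Integrated
Error at Volatility Ratio Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\selectlanguage{english}
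\maketitle

\begin{abstract}
Kayembe, Mabela, Bosonga and Mbuyi bound the mean squared
Wasserstein error of a McKean--Vlasov particle system uniformly over
a non-dominated family of volatility models. On the line their rate
is $N^{-1/2}$. We study how far it can be improved for scalar
Lipschitz systems with a deterministic starting point, a bounded
drift, a uniformly continuous diffusion coefficient bounded above and
away from zero, and independent driving martingales. Let $K$ be the
ratio of the largest to the smallest admissible volatility. For every
such system, the worst-case time-integrated error is $N^{-1+o(1)}$ if
and only if $K\le3$. The worst-case error, maximized over time, is
$N^{-1+o(1)}$ if and only if $K=1$. For both errors, the possible
improvement of the exponent $1/2$ is of exact order $1/K$ as
$K\to\infty$. Each lower bound holds under one feedback volatility
that does not depend on $N$. The value three comes from a lower bound
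for occupation measures whose optimal exponent is $(K+1)/2$.
\end{abstract}

\begin{otherlanguage}{french}
\noindent\textbf{R\'esum\'e en fran\c{c}ais.}
On consid\`ere des syst\`emes de McKean--Vlasov scalaires,
lipschitziens, issus d'un point, \`a d\'erive born\'ee, \`a diffusion
born\'ee, uniform\'ement continue et uniform\'ement elliptique, et
dirig\'es par des martingales ind\'ependantes. Dans le pire des cas,
l'erreur quadratique de Wasserstein int\'egr\'ee en temps est d'ordre
$N^{-1+o(1)}$ si et seulement si le rapport $K$ des volatilit\'es
extr\^emes v\'erifie $K\le3$. Pour l'erreur maximale en temps, la
condition devient $K=1$.
\end{otherlanguage}

\section{Introduction}

\subsection{Background and motivation}

The paper \cite{KMBM} studies McKean--Vlasov systems in which agents
interact through finitely many Lipschitz observables and the
volatility of the noise is known only to lie between two bounds. Its
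Theorem~5.1 estimates the mean squared $W_2$ distance between the
empirical measure and its limit, uniformly over the admissible
models. The rate is taken from Fournier and Guillin \cite{FG} and
equals $N^{-1/2}$ on the line. The later estimates of \cite{KNMB} are
also expressed through the general empirical rate $\tau_d(N)$, and
they make no claim of optimality.

Without further assumptions, $N^{-1/2}$ is optimal for a simple
reason: the initial law may have a gap in its support. The situation
is different when all agents start from one point and the noise is
nondegenerate. For Gaussian laws the error has order $(\log\log N)/N$
\cite{BL}. One might expect nearly the same rate under every
admissible model, since uniformly elliptic noise fills gaps.

We show that this depends on the size of the uncertainty. An
admissible volatility can keep producing many short intervals of low
mass, and the sampling error has to be transported across them. After
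integration in time, these intervals change the polynomial rate
exactly when the largest volatility exceeds three times the smallest.

\subsection{The model under study}

Fix $0<\underline a\le\overline a$. Let $\cP$ be the set of laws on
$C([0,T];\R)$ under which the canonical process $B$ is a martingale
with $B_0=0$ and $d\langle B\rangle_t=a_t\,dt$, where
$\underline a\le a_t\le\overline a$. The \emph{volatility ratio} is
\[
K=\sqrt{\overline a/\underline a}.
\]
We consider the scalar forward equation of \cite{KMBM},
\begin{equation}\label{eq:MV}
dX_t=b(t,X_t,m_t^P)\,dt+\sigma(t,X_t,m_t^P)\,dB_t,\qquad X_0=x_0,
\end{equation}
where $\mu_t^P=\mathcal L^P(X_t)$ and
$m_t^P=\Psi_\varphi(\mu_t^P)=\int\varphi\,d\mu_t^P$. All observables
are collected in the vector $\varphi$. The control is deterministic
and is absorbed into the coefficients.

Under $P^{\otimes N}$, with coordinates $B^1,\dots,B^N$, the particles
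start from $x_0$ and solve
\[
dX^{i,N}_t=b\bigl(t,X^{i,N}_t,\Psi_\varphi(\mu_t^{N,P})\bigr)dt
+\sigma\bigl(t,X^{i,N}_t,\Psi_\varphi(\mu_t^{N,P})\bigr)dB^i_t,
\]
where $\mu_t^{N,P}=N^{-1}\sum_j\delta_{X_t^{j,N}}$. Each particle thus
carries its own copy of the random volatility. This makes the limiting
particles independent and identically distributed, as
\cite[Section~5]{KMBM} requires. We study
\[
e_N^P(t)=\E\,W_2^2(\mu_t^{N,P},\mu_t^P),\quad
I_N=\sup_{P\in\cP}\int_0^Te_N^P(t)\,dt,\quad
S_N=\sup_{P\in\cP}\sup_{t\le T}e_N^P(t).
\]
The quantity bounded in \cite{KMBM} is $S_N$. Time integrals such as
$I_N$ enter the forward and backward Gronwall arguments of that paper.

\subsection{Analytical difficulties and strategy}

By the work of Bobkov and Ledoux \cite{BL}, the rate $1/N$ on the line
is governed by a weighted integral of the reciprocal of the density.
Under $P\in\cP$ there is no pointwise lower bound for the density, and
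a marginal can even be singular \cite{FK}. Estimates of the type proved
by Lin \cite{Lin} and Krylov \cite{Kr12} bound the time spent in a set
from below by an unspecified power of its measure. We need the best
such power.

Put $u(t,x)=\E(Y_t-x)_+$ for a martingale $Y$. Then $u_{xx}$ is the law
of $Y_t$, and the volatility constraint places $(u_t,u_{xx})$ in a
cone. For the upper bounds we compare $u$ with the paraboloids
$k(t+x^2/2)$. The comparison uses the contact map of Krylov and Tso
\cite{Kr76,Tso}. It is a parabolic form of \v{S}ver\'ak's inequality
for the determinant on positive matrices \cite{Sv}. Using such
inequalities at every level $k$ is a known method in elliptic
problems; see Guerra \cite{Gu}. After a Legendre transform in $x$, our
estimate concerns a parabolic Monge--Amp\`ere equation. Sharp Hessian
integrability for the planar elliptic equation is proved in
\cite{LYYZ}.

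For the lower bounds we make $u_t$ and $u_{xx}$ oscillate separately.
These two splittings are those of Dong and Li \cite{DL}, who follow
Astala, Faraco and Sz\'ekelyhidi \cite{AFS} and use them to make
$u_{xx}$ large. We use them to make it small. We repeat one fixed
pattern, because a polynomial effect in $N$ requires control of the
length scales.

\subsection{Main contributions}

The following results hold for \emph{every} system satisfying
Hypothesis~\ref{H}: Lipschitz coefficients, a deterministic start, a
bounded drift, and a uniformly continuous $\sigma$ bounded above and
away from zero.

\textbf{A phase transition at $K=3$.}
If $K<3$, then $c/N\le I_N\le C\sqrt{\log N}/N$. If $K=3$, then
$I_N=N^{-1+o(1)}$. If $K>3$, then $I_N\ge N^{-1+\eta}$ for some
$\eta>0$ and all large $N$ (Theorems~\ref{thm:upper}
and~\ref{thm:lower}).

\textbf{No subcritical range for the supremum in time.}
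We have $S_N=N^{-1+o(1)}$ if $K=1$. For every $K>1$, there is $\eta>0$
with $S_N\ge N^{-1+\eta}$ for all large $N$ (same theorems).

\textbf{The size of the possible improvement.}
For $K>16$ and $\eps>0$, Theorems~\ref{thm:upper} and~\ref{thm:large}
give, for large $N$,
\begin{align*}
cN^{-\frac12-\frac8K-\eps}&\le I_N\le
CN^{-\frac12-\frac1{K-1}+\eps},\\
cN^{-\frac12-\frac4K-\eps}&\le S_N\le
CN^{-\frac12-\frac1{3K-1}+\eps}.
\end{align*}
For these systems the exponent $1/2$ of \cite{KMBM} can therefore
always be improved, but not by an amount independent of $K$.

\textbf{A sharp occupation exponent.}
Locally, the expected time spent in a space--time set $E$ is at least
$c|E|^\gamma$ for every $\gamma>(K+1)/2$
(Proposition~\ref{prop:occ}). This fails for $\gamma<(K+1)/2$, already
for martingales (Remark~\ref{rem:sharp}).

\subsection{Organization of the paper}

Section~2 states the assumptions and reduces the problem to
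independent samples. Section~3 proves the occupation estimate, and
Section~4 constructs volatilities that create gaps. The rates are
derived in Section~5. Section~6 discusses their scope.

\section{Robust framework, assumptions and empirical measures}

\subsection{Assumptions}

\begin{hypothesis}[Nondegenerate scalar system]\label{H}
The point $x_0\in\R$ is deterministic and
$\varphi:\R\to\R^{d_\varphi}$ is Lipschitz. The functions
$b,\sigma:[0,T]\times\R\times\R^{d_\varphi}\to\R$ are bounded,
measurable, and Lipschitz in $(x,m)$ uniformly in $t$. Moreover,
$\sigma$ is uniformly continuous and $\inf\sigma>0$.
\end{hypothesis}

This hypothesis is in force throughout, and we translate so that
$x_0=0$. Equation \eqref{eq:MV} is well posed by the usual fixed point
\cite[Theorem~3.1]{KMBM}. Since the coefficients are bounded, $X_t$ is
sub-Gaussian and $|m_t^P-m_s^P|\le C|t-s|^{1/2}$, uniformly in $P$. In
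particular, the functions $(t,x)\mapsto\sigma(t,x,m_t^P)$ have a common
modulus of continuity.

Constants $c,C>0$ never depend on $N\ge2$. In Sections~2 and~3 and in
Theorem~\ref{thm:upper}, they do not depend on $P$ either. The
\emph{variance rate} of a process $Y$ is $d\langle Y\rangle_t/dt$.

\subsection{Standard probabilistic reductions}

\begin{lemma}[Drift removal and tubes]\label{lem:tube}
Let $Y$ be an It\^o process under $P$, on a time interval of length at
most $C_0$, with drift bounded by $C_0$ and variance rate in
$[1/C_0,C_0]$.
\begin{enumerate}
\item[(a)] There is $\widetilde P\sim P$ under which $Y-Y_0$ is a
martingale and such that, for $0\le Z\le1$ and $\eps\in(0,1)$,
\[
\E^PZ\le C(\E^{\widetilde P}Z)^{1-\eps},\qquad
\E^{\widetilde P}Z\le C(\E^PZ)^{1-\eps},\qquad C=C(C_0,\eps).
\]
\item[(b)] If $g$ is an $\mathcal F_0$-measurable $C_0$-Lipschitz path
with $g(0)=0$, then
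$P(\sup_t|Y_t-Y_0-g(t)|<\delta\mid\mathcal F_0)\ge c(C_0,\delta)>0$ for
every $\delta>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Girsanov density and its reciprocal have bounded moments of all
orders, so (a) is H\"older's inequality. For (b), condition on an event
of $\mathcal F_0$ and apply (a) to $Y-g$. Under $\widetilde P$ this
process is a Brownian motion run for a time at most $C_0^2$.
\end{proof}

We also apply this lemma after stopping times and after parabolic
rescaling by a bounded length, which keeps the drift bounded.

Let $\bar e_N^P(t)$ be the mean squared $W_2$ distance between $\mu_t^P$
and the empirical measure of $N$ independent samples from it.

\begin{lemma}[Reduction to independent samples]\label{lem:iid}
We have
\[
\tfrac12\bar e_N^P(t)-\frac CN\le e_N^P(t)\le2\bar e_N^P(t)+\frac CN,
\qquad \int_0^Te_N^P(t)\,dt\ge\frac cN .
\]
\end{lemma}

\begin{proof}
We use Sznitman's coupling \cite{Sz}. Let $X^i$ solve \eqref{eq:MV}
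driven by $B^i$. By independence,
$\E|N^{-1}\sum_i\varphi(X_t^i)-m_t^P|^2\le C/N$. The Lipschitz bounds
and Gronwall's lemma give $\E|X_t^{i,N}-X_t^i|^2\le C/N$. The first
assertion follows by the triangle inequality.

Let $M$ be the martingale part of $N^{-1}\sum_iX^{i,N}$. Then
$\E M_t^2\ge ct/N$. Subtracting the equation for $\E X_t$ gives
\[
|M_t|\le W_2(\mu_t^{N,P},\mu_t^P)
+C\int_0^tW_2(\mu_s^{N,P},\mu_s^P)\,ds .
\]
Square, take expectations and integrate in $t$.
\end{proof}

\subsection{Empirical measures on the line}

Let $\nu$ be a law with finite second moment and distribution function
$F$. Let $f$ be the density of its absolutely continuous part. Write
$\nu_N$ for the empirical measure of $N$ independent samples and $F_N$
for its distribution function. We use the following bound
\cite[Theorem~5.3]{BL}: for $1<p\le2$,
\begin{equation}\label{eq:BL}
\E\,W_p^p(\nu_N,\nu)\le CN^{-p/2}
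\int_{\{0<F<1\}}\frac{[F(1-F)]^{p/2}}{f^{p-1}}\,dx .
\end{equation}
The quantile coupling and the identity
$(x''-x')^2=2\iint_{x'<x<y<x''}dx\,dy$ give another formula found in
\cite{BL}:
\begin{equation}\label{eq:double}
W_2^2(\nu_N,\nu)=2\iint_{x<y}
\bigl[(F_N(x)-F(y))_++(F(x)-F_N(y))_+\bigr]dx\,dy .
\end{equation}

\begin{lemma}[Cost of gaps]\label{lem:gap}
For each $\delta>0$ there is $c_\delta>0$ with the following property.
Suppose that $J_1,\dots,J_n$ are disjoint intervals on which
$\delta\le F\le1-\delta$, and that $\nu(J_i)\le c_\delta N^{-1/2}$ for
each $i$. Then
\[
\E\,W_2^2(\nu_N,\nu)\ge c_\delta N^{-1/2}\sum_i|J_i|^2 .
\]
\end{lemma}

\begin{proof}
For $x\in J_i$, the centered variable $Z=F_N(x)-F(x)$ satisfies
\[
\E Z_+=\tfrac12\E|Z|\ge\tfrac12(\E Z^2)^{3/2}(\E Z^4)^{-1/2}
\ge2c_\delta N^{-1/2}
\]
for a suitable $c_\delta$. Hence
$\E(F_N(x)-F(y))_+\ge c_\delta N^{-1/2}$ for $x<y$ in $J_i$. Insert
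this in \eqref{eq:double}.
\end{proof}

\section{A sharp lower bound for robust occupation measures}

\subsection{A contact inequality}

Let $D=[1,4]\times[-4,4]$, with variables $(t,x)$.

\begin{lemma}[Contact inequality]\label{lem:contact}
Let $U$ be smooth on $D$. Assume that $U(1,\cdot)$ and $U(4,\cdot)$ are
convex, and that $U_x(t,-4)\le U_x(t,x)\le U_x(t,4)$ on $D$. Then
\[
\iint_DU_tU_{xx}\le\iint_D(U_t)_+(U_{xx})_+ .
\]
\end{lemma}

\begin{proof}
Put $y_\pm(t)=U_x(t,\pm4)$ and $h(t,y)=\min_{|x|\le4}(U(t,x)-xy)$. The
function $h$ is Lipschitz. Define
\[
H(t)=\int_{y_-(t)}^{y_+(t)}h(t,y)\,dy,\qquad
\widetilde H(t)=\int_{-4}^4(U-xU_x)U_{xx}\,dx .
\]

\step{Comparison of the two integrals}
By the assumption on the slopes, the minimum defining $h(t,y_\pm(t))$
is attained at $x=\pm4$. Therefore, for almost every $t$,
\[
H'=\int_{y_-}^{y_+}h_t\,dy+\bigl[(U-xU_x)U_{xt}\bigr]_{x=-4}^{x=4}.
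\]
Since $(U-xU_x)_x=-xU_{xx}$, one integration by parts gives
\[
\widetilde H'=\int_{-4}^4U_tU_{xx}\,dx
+\bigl[(U-xU_x)U_{xt}\bigr]_{x=-4}^{x=4}.
\]
At $t=1$ and $t=4$, convexity and the substitution $y=U_x$ show that
$H=\widetilde H$. Hence
\[
\iint_DU_tU_{xx}=\int_1^4\!\int_{y_-}^{y_+}h_t\,dy\,dt .
\]

\step{Contact points}
Suppose that $h$ is differentiable at $(t,y)$ and $y_-<y<y_+$. A
minimizer $x$ is then interior, and at that point $U_x=y$,
$U_{xx}\ge0$ and $U_t=h_t(t,y)$. The one-dimensional area formula
gives, for almost every $t$,
\[
\int_{y_-}^{y_+}h_t\,dy\le
\int_\R\sum_{x:\,U_x=y,\ U_{xx}\ge0}(U_t)_+\,dy
=\int_{-4}^4(U_t)_+(U_{xx})_+\,dx .\qedhere
\]
\end{proof}

\begin{lemma}[Sublevel sets of the density]\label{lem:level}
Let $L>1$ and $\vartheta,c_0>0$. Let $u$ be smooth on $D$, and put
$p=u_{xx}$ and $q=u_t/\vartheta$. Assume that $0\le p/L\le q\le Lp$ on
$D$, and that $p\ge c_0$ wherever $|x|\ge3$ or $t\in\{1,4\}$. Then
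\[
|\{p<k\}|\le C(L)\,(k/c_0)^{2/(L-1)}\qquad\text{for all }k>0 .
\]
\end{lemma}

\begin{proof}
Let $0<k\le k_0:=c_0/8$ and $U=u-k\vartheta t-kx^2/2$. This function is
convex in $x$ at $t=1,4$. Also $\int_{-4}^x(p-k)\ge0$: for $x\le-3$ the
integrand is positive, and otherwise the integral is at least
$c_0-8k$. Likewise $\int_x^4(p-k)\ge0$. So Lemma~\ref{lem:contact}
applies. With $z=\min(p,q)$ and $Z=\max(p,q)$, it reads
\[
\iint_D(k-z)_+(k-Z)\le0 .
\]
Since $Z\le Lz$, we have $k-Z\ge L(k-z)-(L-1)k$. The $C^1$ function
$\Theta(k)=\iint_D(k-z)_+^2$ therefore satisfies
\[
L\,\Theta(k)\le\tfrac12(L-1)\,k\,\Theta'(k).
\]
Thus $k^{-2L/(L-1)}\Theta(k)$ is nondecreasing on $(0,k_0]$. As
$\Theta(k_0)\le|D|k_0^2$, we obtain
\[
|\{p<k/2\}|\le4k^{-2}\Theta(k)\le4|D|(k/k_0)^{2/(L-1)} .
\]
For larger $k$ the assertion is trivial.
\end{proof}

\subsection{Occupation of sets by a martingale}

\begin{lemma}[Local occupation estimate]\label{lem:local}
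Let $L_0\ge1$, $\gamma>(L_0+1)/2$ and $\vartheta\in[1/C_0,C_0]$. Let
$Y$ be a continuous martingale on $[0,3]$ with $|Y_0|\le1$. Suppose
that its variance rate lies in $[2\vartheta/L_0,2\vartheta L_0]$ until
it leaves $(-5,5)$. Then, for every Borel set
$E\subset[2,3]\times[-1,1]$,
\[
\E\int_0^3\one_E(t,Y_t)\,dt\ge c(L_0,\gamma,C_0)\,|E|^\gamma .
\]
\end{lemma}

\begin{proof}
After the exit time or time $3$, whichever comes first, continue $Y$
with constant variance rate $2\vartheta$. Let $\tau$ be the exit time
of the continued process from $(-5,5)$. It suffices to bound
$G_\tau(E)=\E\int_0^\tau\one_E(t,Y_t)\,dt$ from below.

\step{The potential}
On $(0,\infty)\times(-5,5)$, the function
$u^0(t,x)=\E(Y_{t\wedge\tau}-x)_+$ satisfies $u^0_{xx}=G_\tau$ in
distributions. By It\^o's formula,
$G_\tau/L_0\le u_t^0/\vartheta\le L_0G_\tau$. Let $u$ be a
mollification of $u^0$ in $(t,x)$ at a small scale $\eps$, and put
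$p=u_{xx}$. Then $p/L_0\le u_t/\vartheta\le L_0p$ for $t>\eps$ and
$|x|<5-\eps$.

\step{Averaging near the boundary}
Fix a smooth $\zeta:D\to[0,1]$ that vanishes on $[2,3]\times[-1,1]$ and
equals $1$ where $|x|\ge3$ or $t\in\{1,4\}$. For
$\delta_0\in(0,1/2)$, put $\delta=\delta_0\zeta$ and
\[
\tilde u(t,x)=\frac12\int_{-1}^1u\bigl(t,x+\delta(t,x)w\bigr)\,dw .
\]
Integration by parts in $w$ gives
$\int wu_x\,dw=\delta\int\frac{1-w^2}2p\,dw$. Consequently,
\begin{align*}
\tilde u_t&=\frac12\int_{-1}^1
\Bigl[u_t+\delta\delta_t\frac{1-w^2}2\,p\Bigr]dw,\\
\tilde u_{xx}&=\frac12\int_{-1}^1
\Bigl[(1+\delta_xw)^2+\delta\delta_{xx}\frac{1-w^2}2\Bigr]p\,dw,
\end{align*}
where $u_t$ and $p$ are evaluated at $(t,x+\delta w)$. Let
$L=2\gamma-1>L_0$. We can fix $\delta_0=\delta_0(L_0,\gamma,C_0)$ so
small that the last bracket is at least $1/2$ and
\[
\tilde u_{xx}/L\le\tilde u_t/\vartheta\le L\tilde u_{xx}
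\qquad\text{on }D .
\]
Let $\eps<\delta_0/2$. At points where $\zeta=1$,
Lemma~\ref{lem:tube}(b) gives
\[
\tilde u_{xx}(t,x)\ge\frac1{4\delta_0}\inf_{1/2\le s\le5}
P\bigl(|Y_s-x|<\delta_0/2,\ s<\tau\bigr)\ge c_0>0,
\]
with $c_0$ independent of $\eps$.

\step{Passage to the limit}
Apply Lemma~\ref{lem:level} to $\tilde u$, which equals $u$ on
$[2,3]\times[-1,1]$. If $|E|>0$, choose $k=c|E|^{(L-1)/2}$ so that
$p\ge k$ on at least half of $E$. Then $\iint_Ep\ge c|E|^\gamma$. For
compact $E$, we have $\limsup_{\eps\to0}\iint_Ep\le G_\tau(E)$. Inner
regularity of Lebesgue measure gives the result for Borel sets.
\end{proof}

\subsection{Occupation of sets by the forward dynamics}

Let $G(E)=\E^P\int_0^T\one_E(t,X_t)\,dt$. For a box
$Q=[t_1,t_1+r^2]\times[x_1,x_1+r]$ contained in $[0,T]\times\R$, put
\[
\pi(Q)=P\bigl(X_s\in[x_1,x_1+r]\text{ for some }s\ge0
\text{ with }r^2\le t_1-s\le8r^2\bigr).
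\]

\begin{proposition}[Robust occupation estimate]\label{prop:occ}
Let $\gamma>(K+1)/2$. For every $P\in\cP$, every such box $Q$ and every
Borel set $E\subset Q$,
\[
G(E)\ge c\,\pi(Q)\,r^2\,(|E|/r^3)^\gamma .
\]
\end{proposition}

\begin{proof}
We may assume $\pi(Q)>0$. Fix $L_0\in(K,2\gamma-1)$. Divide $Q$ into
$n^3$ boxes of width $\ell=r/n$ and duration $\ell^2$, where $n\ge2$ is
fixed below. One of them, $Q'=[t',t'+\ell^2]\times[x',x'+\ell]$,
satisfies $|E\cap Q'|/\ell^3\ge|E|/r^3$.

Put $s_0=t'-2\ell^2$. The first visit counted in $\pi(Q)$ precedes
$s_0$ by a time between $r^2/2$ and $9r^2$. By
Lemma~\ref{lem:tube}(b) at scale $r$, the event
$\{X_{s_0}\in[x',x'+\ell]\}$ has probability at least $c(n)\pi(Q)$.

Condition on this event and put $Y_s=(X_{s_0+\ell^2s}-x')/\ell$ for
$s\in[0,3]$. Let
$2\vartheta=\sigma(s_0,x',m^P_{s_0})^2\sqrt{\underline a\,\overline a}$.
Since $\ell\le\sqrt T/n$, the common modulus of continuity allows us to
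fix $n$, independently of $P$ and $Q$, so that the variance rate of $Y$
lies in $[2\vartheta/L_0,2\vartheta L_0]$ while $|Y|<5$. Remove the
drift and apply Lemma~\ref{lem:local} with an exponent strictly between
$(L_0+1)/2$ and $\gamma$. Lemma~\ref{lem:tube}(a), with $\eps$ small,
transfers the estimate back with exponent $\gamma$.
\end{proof}

\section{Admissible volatilities that create gaps}

\subsection{A self-similar pattern}

For $L>1$, let $\mathcal C_L=\{(q,p):p>0,\ 1/L<q/p<L\}$. This is an
open convex cone. Write $\mathsf D\phi=(\phi_t,\phi_{xx})$. An
\emph{$r$-box} is a translate of $(0,r^2]\times(0,r)$, and
$\mathsf R=(0,1]\times(0,1)$. We treat two cases in parallel: case (I)
serves the integrated error and case (S) the supremum.

\begin{lemma}[Basic pattern]\label{lem:pattern}
Let $L>3$ in case {\rm(I)} and $L>1$ in case {\rm(S)}. There are
$k,r\in(0,1)$, an integer $M$, and a smooth $\phi$ with compact support
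in $\mathsf R$, such that $(1,1)+\mathsf D\phi$ takes values in
$\mathcal C_L$ and equals $(k,k)$ on $M$ disjoint $r$-boxes in
$\mathsf R$. In addition:
\begin{enumerate}
\item[\rm(I)] $\phi$ vanishes near $t=1$, and $\omega:=Mr^3>k$;
\item[\rm(S)] the upper sides of the boxes lie on $t=1$, and
$\omega:=Mr>k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $(1,1)+\mathsf D\phi$ the \emph{state}. We build $\phi$ by
finitely many additions.

\step{Splitting a state}
Suppose that the state is constant on a rectangle, equal to
$z=\theta z_1+(1-\theta)z_2$, where $z_1,z_2\in\mathcal C_L$ differ in
one coordinate only. Choose a smooth $1$-periodic function $g$ of mean
zero whose values lie between those of $z_1-z$ and $z_2-z$ in that
coordinate. We require that it take these two values on intervals of
lengths close to $\theta$ and $1-\theta$. Let $g_1,g_2$ be periodic
with $g_1'=g_2''=g$. Let $\zeta$ be a cutoff with values in $[0,1]$,
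supported in the rectangle and equal to $1$ on a slightly smaller one.

Add $\ell\zeta g_1(t/\ell)$ to split the coordinate $q$, or
$\ell^2\zeta g_2(x/\ell)$ to split $p$. The new state lies within
$O(\ell)$ of the segment $[z_1,z_2]$, hence in $\mathcal C_L$ for small
$\ell$. It equals $z_1$ and $z_2$ on finite unions of rectangles whose
relative areas are as close to $\theta$ and $1-\theta$ as we wish.

\step{Case (I)}
Fix $\Lambda\in(3,L)$, and choose $k<1$ so close to $1$ that
$\Lambda>1+k+1/k$. In particular $\Lambda k>1$. Split $(1,1)$ into
$(1,k)$ and $(1,\Lambda)$. Then split $(1,k)$ into $(k,k)$ and
$(\Lambda k,k)$. Up to an arbitrarily small loss, the state $(k,k)$
occupies the area
\begin{equation}\label{eq:weight}
\frac{\Lambda-1}{\Lambda-k}\cdot\frac{\Lambda k-1}{(\Lambda-1)k}
=\frac{\Lambda k-1}{k(\Lambda-k)} .
\end{equation}
This exceeds $k$ if and only if $\Lambda k(1-k)>1-k^3$, which is the
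condition $\Lambda>1+k+1/k$. For small $r$, disjoint $r$-boxes fill
almost all of this area.

\step{Case (S)}
Now all rectangles and cutoffs reach the line $t=1$, and we measure
widths along that line. The splitting of $p$ works as before.

We can also change a state $(q,p)\in\mathcal C_L$ into $(p,p)$ with an
arbitrarily small loss of width. To do so, add
$(p-q)\zeta(x)\psi(t)$. Here $\zeta$ is a spatial cutoff, $\psi=0$ for
$t\le1-\ell$, $0\le\psi'\le1$, and $\psi'=1$ near $t=1$. The state
stays within $O(\ell)$ of the segment from $(q,p)$ to $(p,p)$. It
equals $(p,p)$ on a thin rectangle at the top.

Let $h=1/(2j)$, with the integer $j$ so large that
$(p,p\pm h)\in\mathcal C_L$ for $1/2\le p\le2$. Starting from $(1,1)$,
split $(p,p)$ equally into $(p,p\pm h)$, and change these states into
$(p\pm h,p\pm h)$. Repeat, stopping when $p$ reaches $1/2$ or $2$. Up
to small losses, the widths are the probabilities of a simple random
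walk. This walk stops at $1/2$ with probability $2/3$. After finitely
many rounds, the state $(1/2,1/2)$ therefore has width greater than
$1/2$. Take $k=1/2$ and $r$ small.
\end{proof}

Let $(s_j,y_j)$ be the lower left corners of the $M$ boxes. Extend
functions by zero outside $\mathsf R$, and define
\[
\phi_1=\phi,\qquad
\phi_{n+1}(t,x)=\phi(t,x)+kr^2\sum_{j=1}^M
\phi_n\Bigl(\frac{t-s_j}{r^2},\frac{x-y_j}r\Bigr).
\]
The pair $(q_n,p_n)=(1,1)+\mathsf D\phi_n$ is smooth on
$(-\infty,1]\times\R$ and takes values in $\mathcal C_L$. It equals
$(1,1)$ outside $\mathsf R$ and $(k^n,k^n)$ on $M^n$ disjoint
$r^n$-boxes. With $A_n=q_n/p_n$, we have
\begin{equation}\label{eq:FP}
1/L<A_n<L,\qquad \partial_tp_n=\partial_{xx}(A_np_n).
\end{equation}
In case (I), let $V_n$ be the union of the interiors of these boxes. In
case (S), let $V_n\subset(0,1)$ be the union of their upper sides. In
both cases $|V_n|=\omega^n$.

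\subsection{Martingales that follow the pattern}

The next estimate does not depend on how a process enters the pattern.
This lets us insert the pattern into any nondegenerate system.

\begin{lemma}[Mass of the gaps]\label{lem:mass}
Let $Y$ be a continuous martingale on $[-1,1]$ whose variance rate is
bounded and equals $2A_n(t,Y_t)$ whenever $Y_t\in[-1,2]$. With an
absolute constant $C$, we have, in the respective cases,
\[
\text{\rm(I)}\quad\E\int_0^1\one_{V_n}(t,Y_t)\,dt\le C(k\omega)^n,
\qquad
\text{\rm(S)}\quad P(Y_1\in V_n)\le C(k\omega)^n .
\]
\end{lemma}

\begin{proof}
Let $g\in C_c^\infty(V_n)$ with $0\le g\le1$. Let $w$ be the bounded
solution on $t\le1$ of
\begin{align*}
w_t+A_nw_{xx}&=-g,& w(1,\cdot)&=0&&\text{in case (I)},\\
w_t+A_nw_{xx}&=0,& w(1,\cdot)&=g&&\text{in case (S)}.
\end{align*}
It is smooth and nonnegative, and it decays rapidly in $x$ together
with its derivatives. By \eqref{eq:FP},
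$\frac d{dt}\int wp_n\,dx=\int(w_t+A_nw_{xx})p_n\,dx$. Hence
\begin{equation}\label{eq:L1}
\int_\R w(t,x)p_n(t,x)\,dx\le k^n|V_n|=(k\omega)^n
\qquad\text{for all }t\le1 .
\end{equation}

Let $O=\{(t,x):t<0\text{ or }x\notin[0,1]\}$. In $O\cap\{t\le1\}$ we
have $A_n=p_n=1$, and $w$ vanishes on $O\cap\{t=1\}$. Extended by zero
to $t>1$, the function $w$ solves $w_t+w_{xx}=0$ in $O$. By
\eqref{eq:L1} and the interior estimates for the heat equation,
$|w|+|w_x|\le C(k\omega)^n$ on any fixed compact subset of $O$.

Fix a smooth $\zeta$ on $[-1,1]\times\R$ that equals $1$ on
$[-\frac12,1]\times[-\frac12,\frac32]$ and vanishes near $t=-1$ and for
$x\notin(-1,2)$. Then
\[
(\partial_t+A_n\partial_{xx})(\zeta w)
=\zeta(w_t+A_nw_{xx})+(\zeta_t+\zeta_{xx})w+2\zeta_xw_x .
\]
The last two terms are supported in a fixed compact subset of $O$, so
they are bounded by $C(k\omega)^n$. Apply It\^o's formula to
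$(\zeta w)(t,Y_t)$ on $[-1,1]$ and let $g\uparrow\one_{V_n}$.
\end{proof}

\begin{remark}[Optimality of the occupation exponent]\label{rem:sharp}
The construction in case {\rm(I)} and Lemma~\ref{lem:mass} use only
$1<\Lambda<L$ and $1/\Lambda<k<1$, except for the conclusion
$\omega>k$. They give sets of measure $\omega^n$ with occupation at
most $C(k\omega)^n$. By \eqref{eq:weight}, the ratio
$\log(k\omega)/\log\omega$ can be made arbitrarily close to
$(\Lambda+1)/2$ by taking $k$ close to $1$. Thus, for $L_0>1$,
Lemma~\ref{lem:local} fails for every $\gamma<(L_0+1)/2$. For $L_0=1$,
Brownian motion shows the same.
\end{remark}

\section{Robust propagation of chaos}

\subsection{Upper bounds}

\begin{theorem}[Improved robust rates]\label{thm:upper}
Assume Hypothesis~\ref{H}, and let $\eps>0$. Then $TS_N\ge I_N\ge c/N$,
and
\begin{align*}
I_N&\le C\sqrt{\log N}/N&&\text{if }1\le K<3,\\
I_N&\le C_\eps N^{-\frac12-\frac1{K-1}+\eps}&&\text{if }K\ge3,\\
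S_N&\le C_\eps N^{-\frac12-\frac1{3K-1}+\eps}&&\text{if }K\ge1 .
\end{align*}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:iid}, it remains to prove the upper bounds for
$\bar e_N^P$. Fix $P$. Let $F_t$ be the distribution function of
$\mu_t^P$, and put
\[
v_t=F_t(1-F_t),\qquad
f_t(x)=\liminf_{j\to\infty}\tfrac j2\,\mu_t^P([x-1/j,x+1/j]).
\]
Then $f$ is a jointly measurable version of the density of the
absolutely continuous part. The singular part of $\mu_t^P$ does not
charge $\{f_t<\infty\}$. Since $X$ is continuous and starts from a
point,
\begin{equation}\label{eq:visit}
v_t(x)\le P(X_s=x\text{ for some }s\le t).
\end{equation}
If $x$ is not an atom of $\mu_t^P$, we may replace $s\le t$ by $s<t$.

\step{Truncation}
Choose $R=C\sqrt{\log N}\ge1$ so that $\E(|X_t|-R)_+^2\le1/N$. Let
$\nu_t$ be the image of $\mu_t^P$ under the projection onto $[-R,R]$,
and let $\nu_{t,N}$ be its empirical measure. Then
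\begin{equation}\label{eq:trunc}
\bar e_N^P(t)\le3\,\E\,W_2^2(\nu_{t,N},\nu_t)+6/N .
\end{equation}

\step{Negative moments of the density}
Let $\theta\in(0,1]$ satisfy $\theta(K-1)<2$. Choose $\gamma$ with
$(K+1)/2<\gamma<1+1/\theta$. For a box $Q$ with $\pi(Q)>0$, apply
Proposition~\ref{prop:occ} to $E=\{(t,x)\in Q:rf_t(x)<k\pi(Q)\}$. Since
$G(E)\le k\pi(Q)|E|/r$, we get $|E|\le Ck^{1/(\gamma-1)}|Q|$ for all
$k>0$. Integrating this tail bound gives
\begin{equation}\label{eq:boxneg}
\iint_Q\bigl(\pi(Q)/f\bigr)^\theta\le Cr^\theta|Q| .
\end{equation}

For $n\ge0$, tile $[0,T]\times\R$ by boxes of width $r_n=2^{-n}\sqrt T$
and duration $r_n^2$. Let $Q_n(t,x)$ be the box containing $(t,x)$. A
visit to $x$ at a time $s<t$ satisfies $2r_n^2\le t-s<8r_n^2$ for some
$n$, and it is then counted in $\pi(Q_n(t,x))$. By \eqref{eq:visit},
$v_t(x)\le\sum_n\pi(Q_n(t,x))$ almost everywhere. Since $\theta\le1$,
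summing \eqref{eq:boxneg} gives, with the convention $0/0=0$,
\begin{equation}\label{eq:neg}
\int_0^T\!\int_{-R}^R(v_t/f_t)^\theta\,dx\,dt
\le CR\sum_{n\ge0}r_n^\theta\le CR .
\end{equation}

\step{The integrated error}
For laws on $[-R,R]$ we have
$W_2^2\le(2R)^{1-\theta}W_{1+\theta}^{1+\theta}$. Apply \eqref{eq:BL}
with $p=1+\theta$, and note that $v_t^{(1+\theta)/2}\le v_t^\theta$.
With \eqref{eq:trunc} and \eqref{eq:neg}, this yields
\[
\int_0^T\bar e_N^P(t)\,dt\le CR^{2-\theta}N^{-(1+\theta)/2}.
\]
Take $\theta=1$ if $K<3$, and $\theta$ close to $2/(K-1)$ if $K\ge3$.

\step{Mass of intervals at a fixed time}
Let $\gamma>(K+1)/2$ and $\kappa=3\gamma-2>1$. We claim that
\begin{equation}\label{eq:interval}
\mu_t^P([x-w,x+w])\ge c\,w^\kappa v_t(x),\qquad0<w\le1 .
\end{equation}
Let $\mathcal A$ be the event that $|X_s-x|\le w/2$ for some
$s\in[(t-2w^2)_+,t]$. By Lemma~\ref{lem:tube}(b), the left side of
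\eqref{eq:interval} is at least $cP(\mathcal A)$.

For those $n\ge0$ such that $w_n=2^nw$ satisfies $2w_n^2\le t$, put
$Q^n=[t-w_n^2,t]\times[x-w_n/2,x+w_n/2]$. As before,
\eqref{eq:visit} gives $v_t(x)\le P(\mathcal A)+\sum_n\pi(Q^n)$. Apply
Proposition~\ref{prop:occ} to $E=Q^0\subset Q^n$. Since
$G(Q^0)\le w^2P(\mathcal A)$, we find
$\pi(Q^n)\le C(w_n/w)^\kappa P(\mathcal A)$. Summing over $n$ proves
\eqref{eq:interval}.

\step{The error at a fixed time}
Let $-R<x<y<R$ and $\Delta=F_t(y)-F_t(x)$. For $\Delta>0$ we have
$(z-\Delta)_+\le\min(|z|,z^2/\Delta)$. The mean of the integrand in
\eqref{eq:double} for $\nu_t$ is therefore at most
\[
\min\Bigl(N^{-1/2},\ \frac{v_t(x)+v_t(y)}{N\Delta}\Bigr).
\]
Both $v_t(x)$ and $v_t(y)$ are at most $v_t(\frac{x+y}2)+\Delta$. By
\eqref{eq:interval} with $w=\min(1,\frac{y-x}3)$, they are at most
$Cw^{-\kappa}\Delta$. In particular, the integrand vanishes almost
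surely if $\Delta=0$. Thus
\begin{align*}
\E\,W_2^2(\nu_{t,N},\nu_t)
&\le CR\int_0^{2R}\min\Bigl(N^{-1/2},\frac{1+h^{-\kappa}}N\Bigr)dh\\
&\le CR\Bigl(N^{-\frac12-\frac1{2\kappa}}+\frac RN\Bigr).
\end{align*}
Finally, $2\kappa$ can be taken arbitrarily close to $3K-1$.
\end{proof}

\subsection{Feedback models}

The lower bounds use feedback functions
$a(t,x,m)\in[\underline a,\overline a]$ that are measurable in $t$ and
Lipschitz in $(x,m)$, uniformly on compact subsets of $[0,T)$. Given
such a function and a Brownian motion $W$, solve
\[
dX_t=b(t,X_t,m_t)\,dt+(\sigma\sqrt a)(t,X_t,m_t)\,dW_t,\qquad
m_t=\E\varphi(X_t),\quad X_0=0 .
\]
The solution extends continuously to $T$ because the coefficients are
bounded. Let $P\in\cP$ be the law of $B=\int\sqrt a\,dW$. Then $X$
solves \eqref{eq:MV} driven by $B$, so by uniqueness its marginals are
$\mu_t^P$. We may define $a$ successively in time, using values of $m$
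that are already determined.

By Lemma~\ref{lem:tube}(b), there is $\delta>0$ such that
\begin{equation}\label{eq:bulk}
\delta\le F_t(x)\le1-\delta\qquad\text{for }T/2\le t\le T,\ |x|\le1 .
\end{equation}
Lemma~\ref{lem:gap} thus applies in this region. We write
$a_0=\sqrt{\underline a\,\overline a}$, so that
$[\underline a,\overline a]=[a_0/K,a_0K]$.

\subsection{Loss of the parametric rate}

\begin{theorem}[Lower bounds beyond the thresholds]\label{thm:lower}
Assume Hypothesis~\ref{H}.
\begin{enumerate}
\item[\rm(I)] If $K>3$, there are $P\in\cP$ and $\eta>0$ such that
$\int_0^Te_N^P(t)\,dt\ge N^{-1+\eta}$ for all large $N$.
\item[\rm(S)] If $K>1$, there are $P\in\cP$ and $\eta>0$ such that
$\sup_{t\le T}e_N^P(t)\ge N^{-1+\eta}$ for all large $N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $L<K$, with $L>3$ in case (I) and $L>1$ in case (S). Take
$k,r,\omega,A_n,V_n$ from Section~4.

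\step{Construction of the model}
Let $t_n=T-T/(2n+2)$ and $\ell_n=\ell/n$ for $n\ge1$. For small
$\ell>0$, the intervals $[t_n-\ell_n^2,t_n+\ell_n^2]$ are disjoint and
lie in $[T/2,T)$. Outside them, put $a=a_0$. On the $n$th interval, set
\[
d_n=\sigma(t_n-\ell_n^2,0,m_{t_n-\ell_n^2})\sqrt{a_0/2},
\]
and let $a(t,x,m)$ be the projection onto $[\underline a,\overline a]$
of
\[
\frac{2d_n^2}{\sigma(t,x,m)^2}\,
A_n\Bigl(\frac{t-t_n}{\ell_n^2},\frac x{d_n\ell_n}\Bigr).
\]
The numbers $d_n$ are bounded above and away from zero. Since $L<K$,
the common modulus of continuity allows us to fix $\ell$ so that, for
every $n$, the projection is inactive when $m=m_t$ and
$|x|\le2d_n\ell_n$. We also require $d_n\ell_n\le1$. The feedback
defines one law $P\in\cP$.

\step{Most gaps have small mass}
The process $Y_s=X_{t_n+\ell_n^2s}/(d_n\ell_n)$, $s\in[-1,1]$, has
variance rate $2A_n(s,Y_s)$ whenever $Y_s\in[-1,2]$. Its drift and
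ellipticity bounds do not depend on $n$. By Lemmas~\ref{lem:tube}(a)
and~\ref{lem:mass}, the quantity estimated in Lemma~\ref{lem:mass} is
at most $C(k\omega)^{(1-\eps)n}$ under $P$. Because $k<\omega$, we can
fix $\eps$ so that
\[
\beta:=kr(k\omega)^{-\eps}<\omega r<1 .
\]

In case (S), $V_n$ consists of $M^n=(\omega/r)^n$ intervals $J$. The
average of $P(Y_1\in J)$ over them is at most $C\beta^n$.

In case (I), consider the pairs $(s,J)$ such that $\{s\}\times J$ is a
time section of one of the $M^n$ boxes. Give them Lebesgue measure in
$s$ and counting measure in $J$. Their total measure is
$M^nr^{2n}=(\omega/r)^n$, and the average of $P(Y_s\in J)$ is again at
most $C\beta^n$. For each $s$ the intervals $J$ are disjoint.

In either case, Markov's inequality shows that at least half of the
intervals, or pairs, have mass at most $2C\beta^n$.

\step{Choice of the scale}
Let $n$ be the least integer with $2C\beta^n\le c_\delta N^{-1/2}$.
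Then $\beta^n\asymp N^{-1/2}$ and $n\asymp\log N$. In the original
variables each interval has length $d_n\ell_nr^n$. By \eqref{eq:bulk}
and Lemma~\ref{lem:gap},
\begin{align*}
\int_0^T\bar e_N^P(t)\,dt&\ge c\,\ell_n^4(\omega r)^nN^{-1/2}
&&\text{in case (I)},\\
\bar e_N^P(t_n+\ell_n^2)&\ge c\,\ell_n^2(\omega r)^nN^{-1/2}
&&\text{in case (S)}.
\end{align*}
Now $(\omega r)^n\asymp N^{-\theta/2}$, where
$\theta=\log(\omega r)/\log\beta<1$. Lemma~\ref{lem:iid} gives the
theorem for any $\eta\in(0,(1-\theta)/2)$.
\end{proof}

\subsection{Large volatility ratios}

For large $K$, one shrinking gap is enough. The proof uses a
self-similar barrier, in the spirit of Krylov's estimates for
one-dimensional equations \cite{Kr16}.

\begin{theorem}[Asymptotic optimality of the exponent $1/2$]
\label{thm:large}
Assume Hypothesis~\ref{H}, and let $K>16$ and $\eps>0$. There are
$P\in\cP$ and $c>0$ such that, for all large $N$,
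\[
\sup_{t\le T}e_N^P(t)\ge cN^{-\frac12-\frac4K-\eps},\qquad
\int_0^Te_N^P(t)\,dt\ge cN^{-\frac12-\frac8K-\eps}.
\]
\end{theorem}

\begin{proof}
Let $16<L<K$, and define the $C^{1,1}$ function
\[
\Phi(z)=\begin{cases}
1+\frac L4(1-z^2),&|z|\le1,\\[2pt]
\exp\bigl(\frac L4(1-z^2)\bigr),&|z|\ge1 .
\end{cases}
\]

\step{The barrier}
For $\alpha\ge0$, put
$\mathcal G_\alpha=\frac L4\Phi+z\Phi'+\alpha\Phi''$. If $|z|>1$ and
$\alpha\le1/L$, then $\mathcal G_\alpha\le\frac L4(1-z^2)\Phi\le0$. If
$|z|<1$ and $\alpha\ge L$, then
$\mathcal G_\alpha\le\frac L4+\frac{L^2}{16}-\frac{L^2}2\le0$. At
$|z|=1$ we have $\frac L4\Phi+z\Phi'=-\frac L4$. Since $\Phi''<0$ on
$(-1,1)$, there is $z_0<1$ such that $\mathcal G_\alpha\le0$ for
$z_0\le|z|<1$ and every $\alpha\ge0$.

With $\tau=T-t$, the function $V(t,y)=\tau^{-L/8}\Phi(y/\sqrt\tau)$
satisfies
\[
V_t+\tfrac\alpha2V_{yy}
=\tfrac12\tau^{-L/8-1}\mathcal G_\alpha(y/\sqrt\tau).
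\]

\step{The feedback}
Put $a=a_0$ until $t_*=T-\ell^2\ge T/2$. Let
$d_*=\sigma(t_*,0,m_{t_*})\sqrt{a_0}$ and $Y=X/d_*$. After $t_*$, let
$a$ be a smooth function of $z=Y_t/\sqrt\tau$, with values in
$[\underline a,\overline a]$, equal to $\overline a$ for $|z|\le z_0$
and to $\underline a$ for $|z|\ge1$.

Let $\alpha_t$ be the variance rate of $Y$. For small $\ell$, whenever
$|Y_t|\le\ell$ we have $\alpha_t\ge L$ if $|z|\le z_0$, and
$\alpha_t\le1/L$ if $|z|\ge1$. So $V_t+\frac{\alpha_t}2V_{yy}\le0$
there. For $|Y_t|>\ell$, this expression is bounded because of the
Gaussian factor in $\Phi$.

\step{Mass of the gap}
Remove the drift. The It\^o--Krylov formula gives
$\E^{\widetilde P}V(t,Y_t)\le C$ on $[t_*,T)$. Since $\Phi\ge1$ on
$[-1,1]$, it follows that
$\widetilde P(|Y_t|\le\sqrt\tau)\le C\tau^{L/8}$. By
Lemma~\ref{lem:tube}(a), for any $\kappa\in(4,L/4)$,
\[
P(|X_{T-\tau}|\le d_*\sqrt\tau)\le C\tau^{\kappa/2}.
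\]
For large $N$, Lemma~\ref{lem:gap} now gives
$\bar e_N^P(T-\tau)\ge c\tau N^{-1/2}$ for
$0<\tau\le cN^{-1/\kappa}$. The supremum of $\bar e_N^P$ is therefore
at least $cN^{-1/2-1/\kappa}$, and its integral is at least
$cN^{-1/2-2/\kappa}$. Both dominate $1/N$, so Lemma~\ref{lem:iid}
transfers the bounds to $e_N^P$. Take $L$ and $4\kappa$ close to $K$.
\end{proof}

\section{Discussion, limitations and open questions}

\subsection{Consequences for the other estimates of the source}

The rate stated in \cite[Theorem~5.1]{KMBM} is also $N^{-1/2}$ in
dimensions two and three. Take $X=B$ there, with volatility bounds
$\underline aI$ and $\overline aI$. Let the first coordinate follow the
model of Theorem~\ref{thm:large}, and let the others be independent
Brownian motions with variance rate $a_0$. Projection does not increase
$W_2$, so the lower bounds of that theorem persist.

The lower bounds also reach the empirical law of the regularized
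backward component in \cite[Theorem~5.2]{KMBM}. In the notation of that
paper, take $d=1$, $b=0$, $\sigma=1$, $\chi=0$, $f=-\gamma y$ with
$0<\gamma<1$, and $g(x)=x$. The particles decouple. Under our feedback
models, $Y_t^\lambda=y(t,X_t)$, where
\[
y(t,x)=e^{-\gamma(T-t)}x+\rho\,\E\Bigl[\int_t^Te^{-\gamma(s-t)}
A^\lambda_{\rm ALA}(X_s,0)\,ds\Bigm|X_t=x\Bigr].
\]
The second term is nondecreasing in $x$, by monotonicity of the Yosida
approximation and the comparison theorem for scalar equations. Thus
$y(t,\cdot)$ increases with slope at least $e^{-\gamma T}$. By the
quantile coupling, the backward error is at least
$e^{-2\gamma T}e_N^P(t)$, for every $\lambda>0$.

\subsection{Scope of the results}

The upper bounds and the threshold $K=3$ are proved in dimension one,
under Hypothesis~\ref{H}. The deterministic starting point is used in
\eqref{eq:visit}, and it excludes gaps in the initial law. The lower
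bounds use a volatility that responds to each particle's own noise.
They say nothing about the smaller family of deterministic
volatilities.

\subsection{Open questions}

We have not determined the exact exponent of $I_N$ for $K>3$, nor that
of $S_N$ for $K>1$. For $K<3$, we do not know whether $\sqrt{\log N}$
can be replaced by the Gaussian factor $\log\log N$. The corresponding
thresholds in dimensions two and three are also left open.

\section*{Conclusion}

For scalar systems satisfying Hypothesis~\ref{H}, the volatility ratio
alone decides whether the robust rate $N^{-1/2}$ can be improved to
$N^{-1+o(1)}$. The condition is $K\le3$ for the time-integrated error
and $K=1$ for the supremum in time. As $K$ grows, the possible gain in
the exponent is of order $1/K$ for both errors.

\end{document}
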